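# Sliced Partial Transport $\mathrm L^p$ Distances Are Euclidean up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

On the real line, the quadratic Wasserstein distance is the $\mathrm L^2$ distance between quantile functions. This identity gives sliced Wasserstein distances their kernels, vector representations and hashing schemes, and it fails once mass may be created and destroyed. We prove that the Euclidean structure nevertheless survives. For $1\le p\le 2$, optimal partial transport on the line is within a universal constant factor of a squared Hilbert space distance, uniformly in the penalty, the supports and the masses. The same then holds for the sliced partial transport $\mathrm L^p$ distance between signals of any length, dimension and number of channels. The conclusion fails for $p>2$, and it fails without slicing. As applications, we obtain positive definite kernels and nearest neighbor sketches whose size does not depend on the length of the signals.

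## 1 Introduction

A distance between signals is most useful when it tolerates missing or spurious samples and also admits a vector representation. The first property lets it compare real recordings. The second gives access to kernel methods, dimension reduction and search in large databases. Among transport distances, partial transport provides the first and slicing provides the second. We ask whether one distance can have both.

**Transport $\mathrm L^p$ Distances.** Thorpe et al. [2] compare multi-channel signals by transporting measures on their graphs. Liu et al. [1] replace transport by partial transport, obtaining $\mathrm{PTL}^p$ and its sliced version $\mathrm{SPTL}^p$. The latter has the best average accuracy, by a small margin, in their nearest neighbor experiments.

**Slicing and Linearization.** A balanced one-dimensional transport problem is solved by quantile functions, so the sliced 2-Wasserstein distance is exactly Hilbertian. This underlies sliced kernels [4, 5] and sliced hashing [6]. In a partial problem, the mass discarded from one measure depends on the other measure. The problem can be solved quickly for each pair [3, 7], but these algorithms do not assign a vector to each measure.

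**Embeddings of Partial Transport.** The closest earlier work is the linear optimal partial transport embedding of Bai et al. [8]. Its discrepancy recovers the transport cost when one argument is a fixed reference measure, but it is not a metric in general. Le and Nguyen [9] obtain a negative definite regularization of partial transport on trees with $p=1$. Sliced kernels for persistence diagrams [10, 11] exchange mass only with a fixed boundary. For the boundary-reservoir distance of Figalli and Gigli [12], Bate and García-Pulido [13] embed measures with at most $m$ unit atoms into Hilbert space, with a distortion bound depending on $m$. To our knowledge, no embedding of partial transport on the line with bounded distortion was known for any $p>1$.

**Contributions.** We 1) embed partial transport on the line into Hilbert space with universal distortion for all $p\in[1,2]$, 2) deduce the same for $\mathrm{SPTL}^p$, 3) show that neither the restriction $p\le2$ nor the slicing can be removed in general, and 4) derive kernels and sketches. The main case is $p=2$.

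**General Notations.** $\mathcal M_+(\Omega)$ is the set of finite positive Borel measures on $\Omega$, and $|\mu|$ is the mass of $\mu$. We write $\lesssim$ and $\asymp$ for bounds with universal constants. As in [1], transport costs are written without a $p$-th root.

## 2 Background - Partial Transport and Kernels of Negative Type

**Optimal Partial Transport.** For $\mu,\nu\in\mathcal M_+(\mathbb R)$ and $\lambda>0$, set
$$\mathrm{OPT}_\lambda(\mu,\nu)=\inf_{\gamma\in\Pi_\le(\mu,\nu)}\int|x-y|^p\,d\gamma+\lambda(|\mu|+|\nu|-2|\gamma|),$$
where $\Pi_\le(\mu,\nu)$ consists of the positive measures with marginals dominated by $\mu$ and $\nu$.

**Signals.** A signal is a pair $(f,\mu)$ with $\mu\in\mathcal M_+(\Omega)$, $\Omega\subseteq\mathbb R^d$, and $f\in \mathrm L^p(\mu;\mathbb R^k)$. For $\beta>0$, its lift $\hat\mu$ is the image of $\mu$ under $x\mapsto(\beta^{-1/p}x,f(x))$. The distance $\mathrm{PTL}^p_{\beta,\lambda}$ is partial transport with cost $\frac1\beta\|x-y\|^p+\|f(x)-g(y)\|^p$. Given a probability measure $\sigma$ on $\mathbb S^{d+k-1}$ and a positive function $\lambda\in \mathrm L^1(\sigma)$, its sliced version is
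$$\mathrm{SPTL}^p_{\beta,\lambda}((f,\mu),(g,\nu))=\int\mathrm{OPT}_{\lambda(\theta)}(\theta_\#\hat\mu,\theta_\#\hat\nu)\,d\sigma(\theta).$$

**Negative Type.** A symmetric kernel $N$ vanishing on the diagonal has negative type if $\sum c_ic_jN(u_i,u_j)\le0$ whenever $\sum c_i=0$. By Schoenberg [14], this holds exactly when $N(u,v)=\|\Phi(u)-\Phi(v)\|^2$ for a map $\Phi$ into a Hilbert space, and then $e^{-tN}$ is positive definite for $t>0$. The kernel $|u-v|^p$ on $\mathbb R$ has negative type for $1\le p\le2$.

## 3 Hilbert Space Embeddings of Partial Transport

**Theorem 3.1.** *There is a universal constant $C$ such that, for every $p\in[1,2]$ and $\lambda>0$, some map $\Phi_\lambda:\mathcal M_+(\mathbb R)\to\ell^2$ satisfies*
$$C^{-1}\,\mathrm{OPT}_\lambda(\mu,\nu)\le\|\Phi_\lambda(\mu)-\Phi_\lambda(\nu)\|^2\le\mathrm{OPT}_\lambda(\mu,\nu)\qquad\text{for all }\mu,\nu.$$

**Theorem 3.2.** *For every $p\in[1,2]$ and all $d,k,\beta,\sigma,\lambda(\cdot)$, there is a map $\Phi$ from signals to a Hilbert space such that, with the same $C$,*
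$$C^{-1}\,\mathrm{SPTL}^p_{\beta,\lambda}(u,v)\le\|\Phi(u)-\Phi(v)\|^2\le\mathrm{SPTL}^p_{\beta,\lambda}(u,v)\qquad\text{for all signals }u,v.$$

The next theorem marks the limits of these statements.

**Theorem 3.3.** *Let $\Omega=[0,1]^d$ and let $\sigma$ be uniform.*

1. *For $p>2$, signals with the distance $(\mathrm{SPTL}^p_{\beta,\lambda})^{1/p}$ admit no coarse embedding into Hilbert space.*
2. *For $1<p\le2$ and $d+k\ge3$, the analogue of Theorem 3.2 for $\mathrm{PTL}^p_{\beta,\lambda}$ requires $C\gtrsim\log n$ on some set of $n$ signals.*
3. *For $p=2$, Theorem 3.1 is false with $C=1$.*

Theorems 3.1 and 3.2 are proved in Appendices B–F. Theorem 3.3, which follows from known obstructions, is proved in Appendix G.

**Idea of the Construction.** Take $\lambda=1$ and cover the line by windows of length two. Within a window, mass discarded further left shifts the argument of the quantile function. Partial transport is equivalent to choosing one shift per window, and paying for the remaining mismatch and for the total variation of the shifts (Appendix B).

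We first encode each window up to its shift, using a random estimate of the shift that is refined one frequency scale at a time (Appendix C). This is not enough. For $p=2$, the densities $1$ and $1+\varepsilon$ on $[0,L]$ differ by $O(\varepsilon^2)$ in each interior window, but their partial transport cost is at least $\varepsilon L$.

To detect this slow drift, we repeatedly pair each local feature with a nearby one. The product of the two passes to the next scale. The product with one factor conjugated records their relative shift and becomes a coordinate of $\Phi$. With exponential pairing weights, this cascade obeys an exact energy identity (Appendix D), so no factor is lost from the number of scales. A stopping time argument then recovers the shifts from the coordinates (Appendix E).

The refinement of shifts borrows from Kitaev's phase estimation [15]. Conjugate products are a standard way to remove a phase [16], and the cascade resembles Mallat's scattering transform [17]. Lemma E.1 is in the spirit of the weak-type estimates for bounded variation in [18, 19]. We use none of these works as a black box.

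## 4 Applications

Let $1\le p\le2$ and abbreviate $\mathrm{SPTL}=\mathrm{SPTL}^p_{\beta,\lambda}$.

### 4.1 Kernels

**Corollary 4.1.** *For every $t>0$ there is a positive definite kernel $K_t$ on signals with $e^{-t\,\mathrm{SPTL}}\le K_t\le e^{-t\,\mathrm{SPTL}/C}$.*

*Proof.* Take $K_t(u,v)=\exp(-t\|\Phi(u)-\Phi(v)\|^2)$. ∎

### 4.2 Nearest Neighbor Search

**Corollary 4.2.** *The following random maps can be chosen independently of the data.*

1. *For each $n\ge2$, a map from signals to $\mathbb R^{O(\log n)}$ with this property. For any $n$ training signals and any query, with probability at least $1-1/n$, the Euclidean nearest neighbor of the query is a $3C$-approximate nearest neighbor for $\mathrm{SPTL}$.*
2. *For each $r>0$ and $\delta\in(0,\frac12)$, a sketch of $O(\log(1/\delta))$ bits per signal that distinguishes $\mathrm{SPTL}\le r$ from $\mathrm{SPTL}\ge2Cr$ with error probability at most $\delta$.*

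*Proof.* For (1), apply a Gaussian projection to $\Phi$ that preserves the $n$ squared distances to the query within $1\pm\frac12$ [20]. For (2), apply random hyperplane hashing [21] to the feature map of $K_{1/r}$. Two signals receive different bits with probability $\frac1\pi\arccos K_{1/r}$. This is at most $\frac1\pi\arccos e^{-1}$ in the first case and at least $\frac1\pi\arccos e^{-2}$ in the second. Repeat independently. ∎

These statements bound the size of the representation. We do not bound the time needed to evaluate it.

## 5 Conclusion

For $p\le2$, allowing creation and destruction of mass changes the Euclidean geometry of sliced transport by at most a universal factor. We have not optimized this factor, and the proof gives a large one. Its best value, and a fast numerical version of the embedding, remain open.

# Appendix

## A Notation

In Appendices B–F, $p\in[1,2]$ and the letter $k$ indexes scales.

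- $D=\mathrm{OPT}_1$, and $F_\mu(u)=\mu((-\infty,u])$.
- $[u]=\min(|u|,1)$, a subadditive function. The expression $\mathbb E[u]^2$ means $\mathbb E([u]^2)$.
- $T_ag(s)=g(s-a)$.
- $n\ge5$ is an integer, and $\mathcal M_n$ is the set of measures of mass at most $1$ supported in $[3,n-2]$. No implied constant depends on $n$.
- $\mathbb T=\mathbb R/n\mathbb Z$. Functions on $\mathbb T$ are also viewed as periodic functions on $\mathbb R$.
- $V(a)$ is the total variation of a step function $a$ on $\mathbb T$. A vector $(a_0,\dots,a_{n-1})$ is identified with the function $a_{\lfloor t\rfloor}$.

## B Preliminary Results on Windows

If $\mu\le\tilde\mu$ and $\nu\le\tilde\nu$, then
$$|D(\mu,\nu)-D(\tilde\mu,\tilde\nu)|\le|\tilde\mu-\mu|+|\tilde\nu-\nu|.\tag{1}$$
Indeed, a plan for the smaller pair is admissible for the larger pair. Conversely, multiply a plan for the larger pair by $\frac{d\mu}{d\tilde\mu}(x)\frac{d\nu}{d\tilde\nu}(y)$. The mass lost is at most the right side of (1).

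For a nondecreasing $F$ on a compact interval $I$, put $q_F(s)=\mathrm{Leb}\{u\in I:F(u)<s\}$. If $g(t)=\int(t-r)_+\,\kappa(dr)$ for a positive measure $\kappa$ on $[0,\infty)$, then
$$\int g(|q_F-q_G|)\,ds=\int\!\!\int_{u,\,u+r\in I}\Big((F(u)-G(u+r))_++(G(u)-F(u+r))_+\Big)du\,\kappa(dr).\tag{2}$$
This is Fubini's theorem, since $(q_G(s)-q_F(s)-r)_+$ is the measure of the set of $u$ with $G(u+r)<s\le F(u)$. The function $t^p$ corresponds to $\kappa=p(p-1)r^{p-2}dr$ for $p>1$, and to $\kappa=\delta_0$ for $p=1$.

For $\mu\in\mathcal M_n$, let $q_i^\mu$ be $q_{F_\mu}$ on the window $[i,i+2]$. It equals $0$ for $s\le0$ and $2$ for $s>1$. Define
$$E_i(a)=\int|q_i^\nu-T_aq_i^\mu|^p\,ds.$$
The shift $T_a$ corresponds to replacing $F_\mu$ by $F_\mu+a$, so $E_i$ is convex by (2).

**Lemma B.1.** *Let $\mu,\nu\in\mathcal M_n$. Every $a\in\mathbb R^n$ satisfies $D(\mu,\nu)\lesssim\sum_{i=0}^{n-1}E_i(a_i)+V(a)$. The reverse bound holds for some $a\in[-1,1]^n$.*

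*Proof.* Extend $a$ nonperiodically by $a_i=0$ for $i<0$ and $a_i=|\nu|-|\mu|$ for $i\ge n$. The new windows have $E_i(a_i)=0$. The two new jumps have sizes $2^{-p}E_0(a_0)$ and $2^{-p}E_{n-1}(a_{n-1})$, because the end windows are empty.

Write $\sum_i(a_i-a_{i-1})\delta_i=\tau_+-\tau_-$ in Jordan form. Then $\tilde\mu=\mu+\tau_+$ and $\tilde\nu=\nu+\tau_-$ have equal mass. For $u\in[i,i+1)$ and $r\in[0,1]$,
$$F_{\tilde\mu}(u)-F_{\tilde\nu}(u+r)\le F_\mu(u)+a_i-F_\nu(u+r),$$
$$F_{\tilde\nu}(u)-F_{\tilde\mu}(u+r)\le F_\nu(u)-F_\mu(u+r)-a_i.$$
Apply (2) on a large interval, with $\kappa$ restricted to $[0,1]$, so that $g(t)\ge\min(t^p,1)$. The monotone coupling $\gamma$ of $\tilde\mu,\tilde\nu$ therefore satisfies $\int[x-y]^p\,d\gamma\le\sum_iE_i(a_i)$. Discarding pairs at distance greater than $1$ gives $D(\tilde\mu,\tilde\nu)\le2\sum_i E_i(a_i)$. Now use (1).

Conversely, let $\gamma$ be an optimal partial plan, with marginals $\mu',\nu'$. Put $b_i=F_{\mu-\mu'}(i)$, $b_i'=F_{\nu-\nu'}(i)$ and $a_i=b_i'-b_i$. Then $V(a)\le2(|\mu-\mu'|+|\nu-\nu'|)$. By (2) with $\kappa=\delta_0$,
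$$\int|q_i^\mu-T_{b_i}q_i^{\mu'}|^p\le2\int|q_i^\mu-T_{b_i}q_i^{\mu'}|\le4(\mu-\mu')((i,i+2]),$$
and likewise for $\nu$. Each point lies in at most two of the half-open windows, and the monotone coupling is optimal. Hence $\sum_i\int|q_i^{\mu'}-q_i^{\nu'}|^p\le2^p\int|x-y|^pd\gamma$. The triangle inequality in $\mathrm L^p$ finishes the proof. ∎

Fix $h:[0,2]\to\ell^2$ with $h(0)=0$ and $|h(u)-h(v)|^2=|u-v|^p$. Define
$$x_i^\mu=h\circ q_i^\mu-T_3(h\circ q_i^\mu)\in \mathrm L^2(\mathbb R;\ell^2).$$
This function is supported in $[0,4]$, is bounded by $2$, and equals $h(2)$ on $(1,3)$. Let $\bar a$ be the point of $[-2,2]$ nearest to $a$. Then
$$\|x_i^\nu-T_ax_i^\mu\|^2=2E_i(a)\quad(|a|\le2),\qquad E_i(\bar a)\le3\|x_i^\nu-T_ax_i^\mu\|^2\quad(a\in\mathbb R).\tag{3}$$
For the first claim, $h\circ q_i^\nu-T_a(h\circ q_i^\mu)$ is supported in an interval of length at most $3$. For $|a|>2$, the function $T_ax_i^\mu$ vanishes on $(1,2)$ or on $(2,3)$, so the squared norm is at least $2^p$, while $E_i(\bar a)\le3\cdot2^p$.

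Let $\mathcal X$ consist of all translates $T_ax_i^\mu$, and let $\mathcal X_0$ consist of those with $|a|\le1$. On $\Xi=(0,\infty)\times\mathbb N$ define
$$\hat x(\xi,l)=\pi^{-1/2}\int e^{\mathrm i\xi s}x_l(s)\,ds,$$
where $x_l$ is the $l$-th coordinate of $x$. This transform is an isometry, and $\widehat{T_ax}=e^{\mathrm ia\xi}\hat x$. For $k\ge0$ put $\Xi_k=\{\xi\le2^k\}$ and $\mathcal B_k=\Xi_k\setminus\Xi_{k-1}$, with $\mathcal B_0=\Xi_0$. Set
$$w_k(x)=\int_{\mathcal B_k}\xi^2|\hat x|^2,\qquad J_k(x)=\sum_{j\le k}w_j(x).$$

**Lemma B.2.** *There is a universal $A$ such that, for $x\in\mathcal X$ and $0\le j\le k$,*
$$J_0\asymp1,\qquad J_k\le A2^{k-j}J_j,\qquad\int_{\mathcal B_k}|\hat x|^2\asymp4^{-k}w_k.$$
*For the empty window $x=x_0^\mu$ we have $J_k\asymp2^k$.*

*Proof.* We have $\|x\|\le4$ and $\int x=3h(2)$. By the bounds on $x$ and its support, $\sum_l|\hat x(\xi,l)|^2\gtrsim1$ for all small $\xi$, uniformly. This gives the first and third claims.

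Let $\omega(a)=\|x-T_ax\|^2=\int|e^{\mathrm ia\xi}-1|^2|\hat x|^2$. By (2) and (3), $\omega$ is convex on $[0,2]$, with $\omega(0)=0$. Put $\tilde J_k=\int\min(\xi,2^k)^2|\hat x|^2$. Then
$$4^{-k}\tilde J_k\lesssim2^k\int_0^{2^{-k}}\omega\le\omega(2^{-k})\lesssim4^{-k}\tilde J_k.$$
Convexity now gives $\tilde J_k\le A_12^{k-j}\tilde J_j$ with $A_1$ universal. Fix $m$ with $2^m\ge2A_1$. Then
$$\tilde J_k\le J_{k+m}+4^{-m}\tilde J_{k+m}\le J_{k+m}+\tfrac12\tilde J_k,$$
so $\tilde J_{k+m}\lesssim J_{k+m}$. For $k<m$ we have $\tilde J_k\lesssim1\lesssim J_k$. Thus $J_k\asymp\tilde J_k$ for every $k$, which proves the second claim. For the empty window, $\omega(a)=2^{p+1}a$ on $[0,2]$. ∎

## C Removing the Shift in One Window

**Proposition C.1.** *There are measure spaces $W_k$ and, for $x\in\mathcal X$, real functions $r_k(x)\ge0$ and $s_k(x)$ on $W_k$ with $\|r_k(x)\|_2=1$, having the following properties. The vectors $U_{k,\zeta}(x)=r_k(x)e^{\mathrm i\zeta s_k(x)}$ satisfy $U_{k,\zeta}(T_ax)=e^{\mathrm ia\zeta}U_{k,\zeta}(x)$. For $x,y\in\mathcal X_0$,*
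$$\sum_k4^{-k}w_k(x)\,\delta_k^2\lesssim\|x-y\|^2,\qquad\text{where }\ \delta_k=\sup_{|\zeta|\le2^k}\|U_{k,\zeta}(x)-U_{k,\zeta}(y)\|.$$
*The space $W_0$ is a point, and $|s_0|\lesssim1$ on $\mathcal X_0$.*

*Proof.* **Construction.** Put $r_0=1$ and $s_0(x)=(3\cdot2^p)^{-1}\int s\,\langle x(s),h(2)\rangle\,ds$. Then $s_0(T_ax)=s_0(x)+a$, and $s_0$ is bounded and Lipschitz on $\mathcal X_0$.

Let $W_k=W_{k-1}\times\Xi_k^2\times[0,2\pi)$, with normalized measure on the last factor. Call the new coordinates $(\alpha',\alpha'',\vartheta)$. Let $\alpha=(\xi,l)$ be whichever of $\alpha',\alpha''$ has the larger frequency. Write $u^x=\hat x/|\hat x|$, with $u^x=1$ where $\hat x=0$. Let $b^x=\xi|\hat x|/\sqrt{J_k(x)}$, a unit vector in $\mathrm L^2(\Xi_k)$, and let $\chi(\gamma)=\sqrt2\cos(\gamma/2)1_{|\gamma|\le\pi}$. Define
$$\gamma^x=\operatorname{Arg}\big(u^x(\alpha)e^{-\mathrm i\xi s_{k-1}(x)-\mathrm i\vartheta}\big)\in(-\pi,\pi],$$
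$$s_k(x)=s_{k-1}(x)+\gamma^x/\xi,\qquad r_k(x)=r_{k-1}(x)\,b^x(\alpha')\,b^x(\alpha'')\,\chi(\gamma^x).$$
As $\vartheta$ varies, $\gamma^x$ is uniform, so $\|r_k(x)\|=1$. By induction, $r_k(T_ax)=r_k(x)$, and $s_k(T_ax)=s_k(x)+a$ wherever $r_k(x)\ne0$.

**Error at one scale.** Write $J_k=J_k(x)$. Put $v_0=\|x-y\|$ and $v_j=\|\hat x-\hat y\|_{\mathrm L^2(\mathcal B_j)}$ for $j\ge1$, and set
$$\sigma_k^2=J_k^{-2}\sum_{j\le k}J_jv_j^2.$$
Let $\phi=\operatorname{Arg}(u^y/u^x)$, so that $|\hat x||\phi|\le\pi|\hat x-\hat y|$. Under the probability measure $b^x(\alpha')^2b^x(\alpha'')^2$, the point $\alpha$ has density at most $2(b^x)^2J_j/J_k$ on $\mathcal B_j$. Also $4^{j-k}\le AJ_j/J_k$ by Lemma B.2. Therefore
$$\big\|b^x(\alpha')b^x(\alpha'')\phi(\alpha)/\xi\big\|\lesssim\sigma_k,\qquad\|b^x-b^y\|\le2\Big(J_k^{-1}\sum_{j\le k}4^jv_j^2\Big)^{1/2}\lesssim2^k\sigma_k.\tag{4}$$

Put $\Delta_k=s_k(y)-s_k(x)$. Let $G_0=W_0$, and let $G_k\subseteq W_k$ be the set where $G_{k-1}$ holds and $\Delta_k=\phi(\alpha)/\xi$. By (4), and directly for $k=0$,
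$$\|r_k(x)\Delta_k1_{G_k}\|\lesssim\sigma_k.\tag{5}$$
Define
$$H_k^2=2-2\int_{G_k}r_k(x)r_k(y)=\int_{G_k}(r_k(x)-r_k(y))^2+\int_{G_k^c}(r_k(x)^2+r_k(y)^2).$$
Thus $H_0=0$.

Let $\epsilon=\phi(\alpha)-\xi\Delta_{k-1}$. Then $\gamma^y\equiv\gamma^x+\epsilon \pmod{2\pi}$, and the new condition in $G_k$ says that $\gamma^y=\gamma^x+\epsilon$. The product of $\chi(\gamma^y)$ with the indicator of this condition is $\chi(\gamma^x+\epsilon)$. The average of $\chi(\gamma^x)\chi(\gamma^x+\epsilon)$ over $\vartheta$ is $1-\eta^2/2$, where
$$\eta=\|\chi-\chi(\cdot+\epsilon)\|_{\mathrm L^2(\mathbb R,\,d\gamma/2\pi)}\le\min(\sqrt2,|\epsilon|).$$

On $W_{k-1}\times\Xi_k^2$, put $R^x=r_{k-1}(x)b^x(\alpha')b^x(\alpha'')$, $G=G_{k-1}\times\Xi_k^2$ and $H^2=2-2\int_GR^xR^y$. Then $H^2\le H_{k-1}^2+2\|b^x-b^y\|^2$ and $\|(R^x-R^y)1_G\|\le H$. By Cauchy–Schwarz,
$$H_k^2=H^2+\int_GR^xR^y\eta^2\le\big(H+\|R^x\eta1_G\|\big)^2.$$
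Since $\eta\le2^k(|\phi|/\xi+|\Delta_{k-1}|)$, estimates (4) and (5) give
$$H_k\le H_{k-1}+O(2^k)(\sigma_k+\sigma_{k-1}).$$
Splitting $W_k$ into $G_k$ and its complement, and using (5), we conclude that
$$\delta_k\lesssim H_k+2^k\sigma_k\lesssim\sum_{l\le k}2^l\sigma_l.$$

**Summing the scales.** Put $M_k^2=J_k^{-3/2}\sum_{j\le k}J_j^{1/2}v_j^2$. For $l\le k$, Lemma B.2 gives $\sigma_l\le M_l\lesssim2^{3(k-l)/4}M_k$. Hence $2^{-k}\delta_k\lesssim M_k$. Comparison with an integral gives $\sum_{k\ge j}w_kJ_k^{-3/2}\le3J_j^{-1/2}$. Therefore
$$\sum_kw_kM_k^2\le3\sum_jv_j^2\le6\|x-y\|^2.\qquad∎$$

For $c\in(0,1)$ define
$$z_k^c(x)=2^{-k}\sqrt{w_k(x)}\,U_{k,c2^k}(x),\qquad B_k(x)=\big(\hat x|_{\mathcal B_k},\ (z_k^c(x))_{c\in(0,1)}\big).$$
Thus $B_k(x)$ is an $\mathrm L^2$ function on the disjoint union of $\mathcal B_k$ and $(0,1)\times W_k$. Give each point of this union the frequency $\zeta=\xi$ or $\zeta=c2^k$, respectively, and let $T_a$ act by multiplication by $e^{\mathrm ia\zeta}$. Then $B_k(T_ax)=T_aB_k(x)$. Using a second copy of $W_k$, define the shift-invariant feature
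$$L_k(x)=B_k(x)\,\overline{U_{k,\zeta}(x)}=r_k(x)\,T_{-s_k(x)}B_k(x).$$

**Corollary C.2.** *For $x,y\in\mathcal X_0$,*
$$\sum_k\big(\|B_k(x)-B_k(y)\|^2+\|L_k(x)-L_k(y)\|^2\big)\lesssim\|x-y\|^2.$$
*Moreover, there are real numbers $f_k$, with $|f_0|\lesssim1$, such that*
$$\|B_k(y)-T_{f_k}B_k(x)\|^2\le2\|L_k(x)-L_k(y)\|^2.$$

*Proof.* By Lemma B.2, $\|B_k(x)\|^2\lesssim4^{-k}w_k(x)$. Both differences in the first claim are therefore $O(v_k+2^{-k}\sqrt{w_k(x)}\,\delta_k)$, and Proposition C.1 applies.

For the second claim, $\|L_k\|=\|B_k\|$ and
$$\operatorname{Re}\langle L_k(x),L_k(y)\rangle=\int r_k(x)r_k(y)\operatorname{Re}\langle T_{\Delta_k}B_k(x),B_k(y)\rangle.$$
Suppose this number is positive. Since $\int r_k(x)r_k(y)\le1$, some value $f_k$ of $\Delta_k$ makes the inner real part at least as large, and this value works. Otherwise $f_k=0$ works. ∎

## D A Cascade Across Windows

Let $Y$ be a bounded measurable map from $\mathbb T$ to a complex $\mathrm L^2$ space, with $|Y|$ bounded below. For $t\in\mathbb T$, define two functions of $u>0$:
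$$P(Y)(t)=e^{-\frac12\int_t^{t+u}|Y|^2}\,Y(t)\otimes Y(t+u),\qquad N(Y)(t)=e^{-\frac12\int_t^{t+u}|Y|^2}\,Y(t)\otimes\overline{Y(t+u)}.$$
Both have $\mathrm L^2(du)$ norm $|Y(t)|$.

An *input* is a sequence $z$ of measurable maps $z_k:\mathbb T\to \mathrm L^2(W_k)$ such that $|z_0|$ is bounded below and $\sup_{k,t}2^k|z_k(t)|^2<\infty$. Define
$$Y_0=z_0,\qquad Y_k=2^{-1/2}P(Y_{k-1})\oplus2^{k/2}z_k,\qquad S(z)=\big(2^{-k/2}N(Y_k)\big)_{k\ge0}.$$
Then $|Y_k|^2=2^{-k}\sum_{j\le k}4^j|z_j|^2$ is bounded uniformly in $k$.

**Proposition D.1.** *For inputs $z,\tilde z$, put $b_k=\frac12(|Y_k|^2+|\tilde Y_k|^2)$, $e_k=\frac12|Y_k-\tilde Y_k|^2$ and*
$$e_k^+(t)=\int_0^\infty e_k(t+u)\exp\Big(-\int_t^{t+u}b_k\Big)du.$$
*Then*
$$\|z-\tilde z\|^2=\tfrac14\|S(z)-S(\tilde z)\|^2+\sum_k2^{-k}\int_{\mathbb T}e_ke_k^+.\tag{6}$$
*In particular, $S$ is $2$-Lipschitz.*

*Proof.* Fix $k$ and omit it from the notation. We have $\operatorname{Re}\langle Y,\tilde Y\rangle=b-e$. For complex numbers $g,g'$, we have $\operatorname{Re}(gg'+g\bar g')=2\operatorname{Re}g\operatorname{Re}g'$. Hence, at each $t$,
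$$\operatorname{Re}\langle P(Y),P(\tilde Y)\rangle+\operatorname{Re}\langle N(Y),N(\tilde Y)\rangle=2(b-e)(1-e^+).$$
It follows that
$$|P(Y)-P(\tilde Y)|^2+|N(Y)-N(\tilde Y)|^2=4e+4be^+-4ee^+.$$
Fubini's theorem and periodicity give $\int_{\mathbb T}be^+=\int_{\mathbb T}e$. Thus $\mathcal E_k=2^{-k}\|Y_k-\tilde Y_k\|^2$ satisfies
$$\mathcal E_{k+1}=\mathcal E_k+\|z_{k+1}-\tilde z_{k+1}\|^2-2^{-k-2}\|N(Y_k)-N(\tilde Y_k)\|^2-2^{-k}\int_{\mathbb T}e_ke_k^+.$$
Sum over $k$, using $\mathcal E_0=\|z_0-\tilde z_0\|^2$ and $\mathcal E_k\to0$. ∎

For $\mu\in\mathcal M_n$ and $c\in(0,1)$, the maps $z_k^{\mu,c}(t)=z_k^c(x^\mu_{\lfloor t\rfloor})$ form an input by Lemma B.2. **The embedding** is
$$\Phi(\mu)=\big(L_k(x_i^\mu)\big)_{0\le i<n,\ k\ge0}\ \oplus\ \big(S(z^{\mu,c})\big)_{c\in(0,1)},\tag{7}$$
with the $\mathrm L^2(dc)$ norm on the second component.

## E The Cascade Measures Total Variation

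Fix $\mu\in\mathcal M_n$. Write $w_k(t),J_k(t)$ for the weights of $x^\mu_{\lfloor t\rfloor}$, and set $\rho_k=2^{-k}J_k=|Y_k|^2$. We also write $\rho_k$ for the measure $\rho_k(t)dt$. By Lemma B.2,
$$\rho_k\le A\rho_j\le A2^{k-j}\rho_k\quad(j\le k),\qquad1\lesssim\rho_k(\mathbb T)\lesssim n.\tag{8}$$
For nonnegative functions $g_k$, abbreviate $\Sigma(g_k)=\sum_k2^{-k}\int_{\mathbb T}g_k\,d\rho_k$.

Given real measurable functions $f=(f_k)$ on $\mathbb T$, let $z_k^{\mu,c,f}=e^{\mathrm ic2^kf_k}z_k^{\mu,c}$. Define
$$\Psi(f)=\int_0^1\|S(z^{\mu,c})-S(z^{\mu,c,f})\|^2dc,\qquad\mathcal I(f)=\sum_k4^{-k}\int_{\mathbb T}w_k\,[2^kf_k]^2\,dt.$$
A single function $a$ stands for the constant sequence $f_k=a$.

**A probabilistic description.** A *step at level $k$* moves $t$ to a random point $t^+>t$ such that $\rho_k([t,t^+])$ is exponential with mean one. This step preserves the measure $\rho_k$.

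Define random variables $X_k^f(t)$ recursively, starting from $X_0^f=f_0$. With probability $w_k(t)/J_k(t)$, set $X_k^f(t)=f_k(t)$. Otherwise, take a step at level $k-1$ and set
$$X_k^f(t)=\tfrac12\big(X_{k-1}^f(t)+X_{k-1}^f(t^+)\big).$$
Here and below, the variables at $t$ and $t^+$ are generated independently, given $t^+$. The random tree does not depend on $f$, and $X_k^f$ is linear in $f$.

By induction on the definition of $Y_k$, replacing $z^{\mu,c}$ by $z^{\mu,c,f}$ multiplies the function $Y_k(t)$ by $e^{\mathrm ic2^kX}$, where $X$ has the law of $X_k^f(t)$ under the normalized squared modulus of $Y_k(t)$. Since $\int_0^1|e^{\mathrm icu}-1|^2dc\asymp[u]^2$, we obtain
$$\Psi(f)\asymp\Sigma\Big(\mathbb E\big[2^k(X_k^f(t)-X_k^f(t^+))\big]^2\Big),\tag{9}$$
where the step is at level $k$. In particular, $\Psi(f-a)\lesssim\Psi(f)+\Psi(a)$.

Put $\varepsilon_k^f(t)=\mathbb E[2^kX_k^f(t)]^2$. In (6) for this pair of inputs, $b_k=\rho_k$, $e_k\le2\rho_k\varepsilon_k^f$ and $e_k^+(t)\le2\,\mathbb E\,\varepsilon_k^f(t^+)$. Integrate over $c$, and use Cauchy–Schwarz together with the invariance of $\rho_k$. This gives
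$$\mathcal I(f)\lesssim\Psi(f)+\Sigma\big((\varepsilon_k^f)^2\big).\tag{10}$$

**Cells.** For every $K$ there are partitions $\mathcal D_0,\dots,\mathcal D_K$ of $\mathbb T$ into half-open arcs such that $\mathcal D_k$ refines $\mathcal D_{k+1}$ and
$$\rho_k(I)\asymp1\qquad\text{for all }I\in\mathcal D_k.$$
To construct them, use $\bar\rho_k=\sup_{j\ge k}\rho_j\asymp\rho_k$, which is nonincreasing in $k$. Fix a universal $c_0>0$ with $\bar\rho_k(\mathbb T)\ge c_0$ for all $k$. Starting at $k=K$ and descending, cut each existing arc into arcs of $\bar\rho_k$-measure between $c_0$ and $2c_0$.

By (8), a cell of level $l$ contains $O(2^{l-k})$ cells of level $k\le l$, and $\mathcal D_K$ has $O(n)$ cells. We lift the partitions periodically to $\mathbb R$. We write $I_k(t)$ for the level-$k$ cell containing $t$, and $I+\ell$ for the $\ell$-th cell to the right of $I$.

**Lemma E.1.** *For every right-continuous step function $a$ on $\mathbb T$,*
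$$\Sigma\Big(\mathbb E\big[2^k(X_k^a(t)-a(t))\big]^2\Big)+\Psi(a)\lesssim V(a).$$

*Proof.* It suffices to bound the terms $k\le K$ uniformly in $K$. Let $v$ be the variation measure of $a$. Put $y_I=2^kv(I)$ for $I\in\mathcal D_k$, and let $\varphi(y)=\min(y^2,y^{1/2})$. For $v$-almost every $t$, the numbers $y_{I_k(t)}$ are positive and at least double when $k$ increases by one. Therefore
$$\sum_k2^{-k}\sum_{I\in\mathcal D_k}\varphi(y_I)=\int_{\mathbb T}\sum_k\min\big(y_{I_k(t)},\,y_{I_k(t)}^{-1/2}\big)\,dv(t)\lesssim V(a).\tag{11}$$

Descend the random tree of $X_k^a(t)$, choosing each branch with probability $\frac12$. Let $Z\ge t$ be the position of the leaf reached. Then $X_k^a(t)$ is the conditional expectation of $a(Z)$ given the tree. For $t\in I\in\mathcal D_k$, let $\pi_\ell$ be the conditional probability that $Z$ lies in $I+\ell$ or further right. We claim that, for a universal $c_1>0$,
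$$\int_I\mathbb E\pi_\ell\,d\rho_k\lesssim e^{-c_1\ell}.\tag{12}$$

Let $\ell\ge2$, let $u$ be the left endpoint of $I+\ell$, and put $m=\lfloor\delta\ell\rfloor$ for a small universal $\delta>0$. Then $\rho_k([t,u])\gtrsim\ell$. By (8), each move of the descent has $\rho_k$-length at most $A$ times an independent exponential variable of mean one. The exponential Markov inequality shows that the first $m$ moves reach $u$ with probability $O(e^{-c_2\ell})$, for a universal $c_2>0$.

To bound later crossings, start the descent from the measure $J_k(t)dt$ on all of $\mathbb R$. The paths surviving to level $j$ are then distributed as $J_j(t)dt$. Indeed, survival from level $j+1$ multiplies the density by $J_j/J_{j+1}$, and a level-$j$ step preserves $J_j(t)dt$. The mass that crosses $u$ by a level-$j$ step is
$$\tfrac12\int_{-\infty}^uJ_j(t)e^{-\rho_j([t,u])}dt=2^{j-1}.$$
Summing over $j<k-m$ and dividing by $2^k$ gives at most $2^{-m}$. This proves (12).

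Now $2^k|X_k^a(t)-a(t)|\le\sum_{\ell\ge0}\pi_\ell\,y_{I+\ell}$, and $[\pi y]^2\le\pi^{1/2}\varphi(y)$ for $0\le\pi\le1$. Hence
$$\big[2^k(X_k^a(t)-a(t))\big]^2\lesssim\sum_{\ell\ge0}(1+\ell)^2\pi_\ell^{1/2}\varphi(y_{I+\ell}).$$
Integrate, and apply Cauchy–Schwarz, (12) and (11). This bounds the first term in the lemma.

The same argument bounds $\Sigma(\mathbb E[2^k(a(t^+)-a(t))]^2)$. In that case $\pi_\ell$ is the indicator that $t^+$ reaches $I+\ell$, and (12) is immediate. The bound on $\Psi(a)$ now follows from (9), the triangle inequality and the invariance of $\rho_k$. ∎

**Lemma E.2.** *Suppose $|f_0|\lesssim1$. For every $K$ there is a step function $a$ such that*
$$\mathcal I(f-a)+V(a)\lesssim\Psi_*:=\Psi(f)+n2^{-K}.$$

*Proof.* **One value per cell.** For $I\in\mathcal D_k$ put
$$\psi_I=\int_I\mathbb E\big[2^k(X_k^f(t)-X_k^f(t^+))\big]^2d\rho_k.$$
By (9), $\sum_k2^{-k}\sum_{I\in\mathcal D_k}\psi_I\lesssim\Psi(f)$.

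Let $X_I$ have the law of $X_k^f(t)$ when $t$ is drawn from $\rho_k$ restricted to $I$ and normalized. For $t\in I$, the density of $t^+$ with respect to $\rho_k$ is bounded below on $I+1$. Thus independent variables $X_I,X_{I+1}$ satisfy $\mathbb E[2^k(X_I-X_{I+1})]^2\lesssim\psi_I$. Fixing a suitable value of $X_{I+1}$, we find a number $m_I$ with
$$\mathbb E[2^k(X_I-m_I)]^2\lesssim\psi_I.\tag{13}$$
At level zero, $m_I$ is a value of $f_0$, so $|m_I|\lesssim1$. The triangle inequality gives
$$[2^k(m_I-m_{I+1})]^2\lesssim\psi_I+\psi_{I+1}.$$

For $k<K$, let $I^*$ be the parent of $I$. In the definition of $X_{k+1}^f(t)$, consider the event that $t\in I$ and the tree branches. Its measure under $\rho_{k+1}$ is $\frac12\rho_k(I)\asymp1$. On this event,
$$[2^k(m_{I^*}-m_I)]\le[2^{k+1}(m_{I^*}-X_{k+1}^f(t))]+[2^k(X_k^f(t^+)-X_k^f(t))]+[2^k(X_k^f(t)-m_I)].$$
Squaring and integrating gives $[2^k(m_{I^*}-m_I)]^2\lesssim\psi_{I^*}+\psi_I$.

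Let $g_I$ be the maximum of $[2^k(m_I-m_{I'})]$ over the two neighbors $I'$ of $I$ and its parent, if it has one. Each cell has boundedly many children, so
$$\sum_k2^{-k}\sum_{I\in\mathcal D_k}g_I^2\lesssim\Psi(f).\tag{14}$$

**Stopping.** Call $I\in\mathcal D_k$ *bad* if $g_I=1$ or $k=K$. By (14),
$$\sum_k2^{-k}\,\#\{\text{bad cells of level }k\}\lesssim\Psi_*.\tag{15}$$
Let $k(t)$ be the least $k$ for which $I_k(t)$ is bad, and set $a(t)=m_{I_{k(t)}(t)}$. For $j\le k(t)$,
$$|a(t)-m_{I_j(t)}|\le\sum_{j\le l<k(t)}2^{-l}g_{I_l(t)}\le2^{1-j}.\tag{16}$$
Taking $j=0$ shows that $|a|\lesssim1$.

Suppose $a$ jumps at $u$, and let $k$ be the smaller of the two one-sided values of $k(\cdot)$ at $u$. Then $u$ is an endpoint of a bad cell of level $k$. If $k=0$, the jump is $O(1)$. If $k\ge1$, the two cells of level $k-1$ meeting at $u$ are not bad, so their values differ by at most $2^{1-k}$. By (16), the jump is $O(2^{-k})$. Hence (15) gives $V(a)\lesssim\Psi_*$.

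**The remainder in (10).** By Lemma E.1, $\Psi(f-a)\lesssim\Psi_*$. It remains to show that $\Sigma((\varepsilon_k^{f-a})^2)\lesssim\Psi_*$. Levels $k>K$ contribute $O(n2^{-K})$. For $t\in I\in\mathcal D_k$ with $k\le K$, linearity and $[\,\cdot\,]\le1$ give
$$\varepsilon_k^{f-a}(t)^2\lesssim\mathbb E[2^k(X_k^f(t)-m_I)]^2+\mathbb E[2^k(X_k^a(t)-a(t))]^2+[2^k(m_I-a(t))]^4.$$
The first two terms contribute $O(\Psi_*)$, by (13) and Lemma E.1.

For the third term, first consider cells that equal or contain a bad cell of lower or equal level. A bad cell of level $j$ accounts for one such cell at each level $k\ge j$. Their total contribution is $O(\Psi_*)$ by (15).

On every other cell $I\in\mathcal D_k$ we have $k(t)>k$. By (16) and Hölder's inequality,
$$[2^k(m_I-a(t))]^4\le\Big(\sum_{l=k}^K2^{k-l}g_{I_l(t)}\Big)^4\lesssim\sum_{l=k}^K2^{-3(l-k)}g_{I_l(t)}^2.$$
A cell of level $l$ contains $O(2^{l-k})$ cells of level $k$. These cells therefore contribute at most a constant times
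$$\sum_l\sum_{I\in\mathcal D_l}g_I^2\sum_{k\le l}2^{-k}\,2^{l-k}\,2^{-3(l-k)}\lesssim\sum_l2^{-l}\sum_{I\in\mathcal D_l}g_I^2\lesssim\Psi(f).$$
Applying (10) to $f-a$ completes the proof. ∎

## F Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Let $\mu,\nu\in\mathcal M_n$. Write $x_i=x_i^\mu$, $y_i=x_i^\nu$ and $R=\|\Phi(\mu)-\Phi(\nu)\|^2$, with $\Phi$ given by (7).

**Upper bound.** By Lemma B.1 and (3), some $a\in[-1,1]^n$ satisfies
$$\sum_i\|y_i-T_{a_i}x_i\|^2+V(a)\lesssim D(\mu,\nu).$$
Since $L_k$ is shift invariant, Corollary C.2 bounds the contribution of the first component of (7) by $O(D(\mu,\nu))$. The input associated with the functions $T_{a_i}x_i$ is $z^{\mu,c,a}$. By Proposition D.1, Corollary C.2 and Lemma E.1, the second component contributes at most
$$2\Psi(a)+8\int_0^1\|z^{\nu,c}-z^{\mu,c,a}\|^2dc\lesssim D(\mu,\nu).$$

**Lower bound.** Corollary C.2 provides numbers $f_{i,k}$, with $|f_{i,0}|\lesssim1$, such that
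$$\sum_{i,k}\|B_k(y_i)-T_{f_{i,k}}B_k(x_i)\|^2\le2R.\tag{17}$$
Put $f_k(t)=f_{\lfloor t\rfloor,k}$. Then $\int_0^1\|z^{\nu,c}-z^{\mu,c,f}\|^2dc\le2R$. Since $S$ is $2$-Lipschitz, $\Psi(f)\lesssim R$.

Take $a$ from Lemma E.2. Among the values of $a$ on $[i,i+1)$, let $a_i$ minimize $\sum_k4^{-k}w_k(x_i)[2^k(f_{i,k}-a_i)]^2$. This choice does not increase $\mathcal I(f-a)$ or $V(a)$. On $\mathcal B_k$ we have $|e^{\mathrm i\xi u}-1|\le2[2^ku]$. Thus (17) and Lemma B.2 give
$$\sum_i\|y_i-T_{a_i}x_i\|^2\lesssim R+\mathcal I(f-a)\lesssim R+n2^{-K}.$$
Replace $a_i$ by $\bar a_i$, which does not increase the variation. By (3) and Lemma B.1, $D(\mu,\nu)\lesssim R+n2^{-K}$. Let $K\to\infty$.

**General measures.** For an integer $m\ge1$, let $\mu_m$ be the restriction of $\mu$ to $[-m,m]$, translated by $m+3$ and divided by $m$. For large $m$ it belongs to $\mathcal M_{2m+5}$. We have shown that
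$$m\|\Phi(\mu_m)-\Phi(\nu_m)\|^2\asymp mD(\mu_m,\nu_m),$$
and the right side tends to $D(\mu,\nu)$ by (1). The limit of the left side along a free ultrafilter is a kernel of negative type that is comparable to $D$.

Schoenberg's theorem and a rescaling now give $\Phi_1$, which we normalize by $\Phi_1(0)=0$. Its range is separable, because finitely supported measures with rational data are dense for $D$. Finally, set $\Phi_\lambda(\mu)=\sqrt\lambda\,\Phi_1(\mu^\lambda)$, where $\mu^\lambda$ is the image of $\mu$ under $x\mapsto\lambda^{-1/p}x$. This works because $\mathrm{OPT}_\lambda(\mu,\nu)=\lambda D(\mu^\lambda,\nu^\lambda)$. ∎

*Proof of Theorem 3.2.* Send $(f,\mu)$ to the function $\theta\mapsto\Phi_{\lambda(\theta)}(\theta_\#\hat\mu)$. The map $(\theta,\lambda)\mapsto\Phi_\lambda(\theta_\#\hat\mu)$ is continuous, by dominated convergence and the bound $D(T_\#\hat\mu,T'_\#\hat\mu)\le\int\min(|T-T'|^p,2)\,d\hat\mu$. The function above is therefore measurable. Its squared norm at $\theta$ is at most $\lambda(\theta)|\mu|$, so it belongs to $\mathrm L^2(\sigma;\ell^2)$. Integrate the inequalities of Theorem 3.1. ∎

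## G Proof of Theorem 3.3

(1) For $u\in\mathbb R^m$, place masses $\varepsilon^{-p}$ at the points $(j/m)e_1\in\Omega$, with signal values $\varepsilon u_je_1$. Matching samples with equal indices costs $|\theta_{d+1}|^p\|u-v\|_p^p$ on the slice $\theta$. If $\theta_1\ne0$, this matching is optimal for small $\varepsilon$, since its displacements are small compared with both the gaps and the penalty. By dominated convergence, the sliced distance tends to $\|u-v\|_p^p\int|\theta_{d+1}|^pd\sigma$.

A coarse embedding of signals would thus give coarse embeddings of all finite subsets of $\ell^p$ with common moduli. An ultrafilter limit would then coarsely embed $\ell^p$ into Hilbert space. This is impossible for $p>2$ [22].

(2) Theorem 1 of [23] states that, for $p>1$ and any finite metric space $(X,\varrho)$, the space $(X,\varrho^{1/p})$ embeds into the $p$-Wasserstein space over $\mathbb R^3$ with distortion arbitrarily close to one. Approximate the measures by finitely supported ones. Rescale and place them in $\beta^{-1/p}\Omega\times\mathbb R^k$ so that all costs are below $2\lambda$. Partial and balanced transport then agree. A small perturbation makes each measure the lift of a signal.

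The $\mathrm{PTL}^p$ cost is within a factor $\sqrt2$ of the $p$-th power of the Euclidean distance. So these signals realize a multiple of $\varrho$ within a factor $2$. Take $X$ to be a bounded-degree expander on $n$ vertices. For any map into Hilbert space, the average squared distance over all pairs is at most a constant times the average over edges, whereas the average of $\varrho$ is $\gtrsim\log n$ [24]. Hence $C\gtrsim\log n$.

(3) For $p=2$ we have $\mathrm{OPT}_\lambda(\delta_x,\delta_y)=\min(|x-y|^2,2\lambda)$. Take the points $0,t,2t,3t$ with $t^2=\lambda/2$. Under an exact embedding, each consecutive triple would be collinear and equally spaced. The first and last points would then be at distance $3t$, but their prescribed distance is $2t$. ∎
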